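\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alg}{\textsc{AngularMuown}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm S_\infty}}
\newcommand{\nuc}[1]{\lVert #1\rVert_{\mathrm S_1}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Tan}[1]{\mathcal T_{#1}\Mc}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{One Potential Proves the Convergence of AngularMuown}
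\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"ubler, Lion, Orvieto and He proved a non-convex convergence guarantee for the idealized directional update of \alg. As is customary for normalized momentum methods, their proof expands the momentum error over all past iterations and estimates its initialization, drift and noise parts separately. We show that this expansion can be dropped. The loss plus a Huber-smoothed nuclear norm of the momentum error obeys a one-step descent inequality, and telescoping it gives the theorem, as in the textbook analysis of SGD. The proof is self-contained and has one lemma. It keeps the algorithm, assumptions and parameters, and yields the constants $(3,5,4)$ in place of $(4,7,4)$.
\end{abstract}

\section{Introduction}

\textsc{Muon} \citep{jordan} moves a weight matrix in the direction of spectral-norm steepest descent for its momentum. \textsc{Muown} \citep{lion} applies this step to the row directions and trains the row magnitudes separately. \alg\ \citep{huebler} further keeps the directions on the manifold $\Mc$ of $m\times n$ matrices with unit rows.

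The theory of \alg\ concerns an idealized directional update for a loss $\Lc\colon\Mc\to\R$. Given $U_1\in\Mc$, a stepsize $\eta>0$ and a momentum $\beta\in[0,1)$, it draws stochastic Riemannian gradients $G_t=\grad\Lc(U_t,\xi_t)$, sets $M_0=G_1$, and iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)G_t,\\
O_t&\in\argmin\bigl\{\ip{M_t}{D}: D\in\Tan{U_t},\ \op D\le1\bigr\},\\
U_{t+1}&=\Retr_{U_t}(\eta O_t).
\end{aligned}
\end{equation}
\citet[Theorem~3.2]{huebler} show that the leading term of its sample complexity is $\mathcal O(r\Delta L\sigma^2\varepsilon^{-4})$. Here $r=\min\{m,n\}$, and $\Delta$, $L$ and $\sigma^2$ bound the initial gap, the smoothness and the variance.

Their argument follows \citet{cm}, and is the simplest earlier proof we know with this dependence on $r$. It has two stages. A descent lemma reduces the claim to a bound on the accumulated momentum error. A deviation lemma then solves the error recursion and treats its three parts by a martingale estimate and three geometric series.

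\paragraph{Contributions.}
We give a proof that only ever compares two consecutive iterates.
\begin{itemize}
\item We explain why one-step arguments with the nuclear norm or the squared Frobenius norm miss the theorem, and combine the two into an error measure that does not (Sections~\ref{sec:motivation} and~\ref{sec:potential}).
\item We derive the full guarantee from one descent inequality (Section~\ref{sec:guarantee} and Appendix~\ref{app:proof}). The proof needs no unrolling, geometric series, martingale sum, auxiliary sequence or tangent-space dual norm.
\end{itemize}

\section{Motivation}\label{sec:motivation}

Throughout, write
\[
\alpha\coloneqq1-\beta,\qquad g_t\coloneqq\grad\Lc(U_t),\qquad Z_t\coloneqq G_t-g_t,\qquad E_t\coloneqq M_t-g_t .
\]
Subtracting $g_{t+1}$ from $M_{t+1}=\beta M_t+\alpha G_{t+1}$ gives
\begin{equation}\label{eq:rec}
E_{t+1}=\beta(E_t+g_t-g_{t+1})+\alpha Z_{t+1},\qquad E_1=Z_1 .
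\end{equation}
Moving along the momentum instead of the gradient costs up to $2\eta\nuc{E_t}$ in loss, and the theorem needs $\nuc{E_t}$ to settle at about $L\eta/\alpha+\sigma\sqrt{r\alpha}$. The difficulty is that \eqref{eq:rec} mixes two norms. The drift $g_t-g_{t+1}$ is at most $L\eta$ in the nuclear norm, whereas the noise averages out in the Frobenius norm. With $\Ex_t$ the expectation given $\xi_1,\dots,\xi_t$, the usual one-step estimates read
\begin{align*}
\Ex_t\nuc{E_{t+1}}&\le\beta\nuc{E_t}+L\eta+\alpha\sqrt r\sigma,\\
\Ex_t\fro{E_{t+1}}^2&\le\beta\fro{E_t}^2+L^2\eta^2/\alpha+\alpha^2\sigma^2 .
\end{align*}
The first settles at $L\eta/\alpha+\sqrt r\sigma$, so it sees no noise reduction. The second, converted to the nuclear norm, gives $\sqrt rL\eta/\alpha+\sigma\sqrt{r\alpha}$, so it inflates $L$ by $\sqrt r$. Each estimate gets one of the two terms right. We therefore let the error be charged partly in one norm and partly in the other, in whichever way is cheapest.

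\section{The Smoothed Potential}

In this section we turn this idea into a potential and state the guarantee that follows from it.

\subsection{Smoothing the Nuclear Norm}\label{sec:potential}

For a number $\lambda>0$, used only in the analysis, define
\begin{equation}\label{eq:def}
h(X)\coloneqq\inf_{N\in\R^{m\times n}}\Bigl\{2\nuc{X-N}+\frac{\fro N^2}{\lambda}\Bigr\},
\qquad
\Phi_t\coloneqq\Lc(U_t)+\frac\eta\alpha\,h(E_t).
\end{equation}
The function $h$ is a Moreau envelope \citep{moreau}, and for scalars it is a multiple of the loss of \citet{huber}. We use nothing about it beyond the definition. Any candidate $N$ for $h(E_t)$ supplies the candidate $\beta N+\alpha Z_{t+1}$ for $h(E_{t+1})$, which puts the new drift in the nuclear term and the new noise in the quadratic term. This substitution takes the place of the deviation lemma.

\subsection{Convergence Guarantee}\label{sec:guarantee}

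The assumptions are those of \citet{huebler} and are listed in Appendix~\ref{app:proof}.

\begin{theorem}[Convergence Guarantee]\label{thm:main}
Under Assumptions~\ref{as:lb}--\ref{as:noise}, run \eqref{eq:alg} for $T\ge1$ steps with
\[
\eta=\sqrt{\frac{\Delta(1-\beta)}{LT}},\qquad
\beta=1-\min\Biggl\{1,\max\Biggl\{T^{-2/3},\sqrt{\frac{\Delta L}{r\sigma^2T}}\Biggr\}\Biggr\}.
\]
Then
\[
\frac1T\sum_{t=1}^T\Ex\fro{\grad\Lc(U_t)}
\le3\sqrt{\frac{\Delta L}{T}}+5\Bigl(\frac{r\Delta L\sigma^2}{T}\Bigr)^{1/4}+4\,\frac{\sqrt r\sigma}{T^{1/3}} .
\]
\end{theorem}

Theorem~3.2 of \citet{huebler} is this statement with the constants $4$, $7$ and $4$. The smaller constants come from bookkeeping alone. Appendix~\ref{app:proof} contains the proof. It also recovers the stronger dual-norm bound that appears inside the original argument (Remark~\ref{rem:dual}).

\section{Related Work}

\paragraph{Unrolling the momentum error.}
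\citet{cm} analyzed normalized SGD with momentum through the expansion into initialization, drift and noise. \citet{kovalev} treated arbitrary norms and obtained a bound of the same form as our \eqref{eq:general}. \citet{shen} separate drift from noise by means of an auxiliary noise-free momentum sequence. The expansion underlies the proofs of \citet{lion} and \citet{huebler}, and remains in use in later work \citep{peng,chayti}. The principle that drift and noise belong in different norms comes from this literature. Here the infimum in \eqref{eq:def} performs the separation, so the parts need not be tracked. Our treatment of $O_t$, by comparison with one feasible point, is the usual one for stochastic Frank--Wolfe methods \citep[e.g.,][]{reddi}.

\paragraph{Potentials for momentum methods.}
Adding the squared Euclidean momentum error to the loss is an established technique \citep{storm}, which \citet{litan} apply to deterministic \textsc{Muon} under Frobenius smoothness. \citet{pethick} control the Euclidean second moment of the error for general norms, at the price of norm-equivalence constants. In the present setting that route incurs the extra factor $\sqrt r$ described in Section~\ref{sec:motivation}.

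\paragraph{Smoothed norms.}
The closest precedent for $h$ is due to \citet{chen}, who use a Moreau envelope of a \emph{squared} norm as a Lyapunov function for contractive stochastic approximation. We adapt their idea to the momentum error and leave the norm unsquared, so that drift and initial error enter linearly. Smoothed nuclear norms also occur in the work of \citet{litsuchiya}, where they describe finite Newton--Schulz updates. We are not aware of an earlier use of the potential \eqref{eq:def}.

\section{Conclusion and Limitations}

Once the momentum error is measured by a smoothed nuclear norm, the guarantee for \alg\ follows by telescoping one inequality. What is new is the proof, and the rate is unchanged. Like the original theorem, ours covers the idealized directional update with constant parameters. It does not address approximate orthogonalization or the training of the row magnitudes.

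\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Notation.}
Matrices carry the trace inner product, and $\op\cdot$, $\fro\cdot$ and $\nuc\cdot$ are the spectral, Frobenius and nuclear norms. We use the textbook facts $\ip XY\le\nuc X\op Y$, $\op X\le\fro X$ and $\nuc X\le\sqrt r\fro X$. The tangent space $\Tan U$ is the linear space of matrices whose $i$-th row is orthogonal to that of $U$ for every $i$. It contains $\grad\Lc(U)$. The retraction $\Retr_U(A)$ normalizes the rows of $U+A$. The samples $\xi_t$ are independent copies of $\xi$, and ties in \eqref{eq:alg} are broken by a fixed measurable rule.

\begin{assum}\label{as:lb}
The initial gap satisfies $\Lc(U_1)-\inf_\Mc\Lc\le\Delta$.
\end{assum}

\begin{assum}\label{as:smooth}
Whenever $U\in\Mc$, $A\in\Tan U$ and $V=\Retr_U(A)$,
\[
\Lc(V)\le\Lc(U)+\ip{\grad\Lc(U)}{A}+\tfrac L2\op A^2,
\qquad
\nuc{\grad\Lc(U)-\grad\Lc(V)}\le L\op A .
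\]
\end{assum}

\begin{assum}\label{as:noise}
At every $U\in\Mc$, the noise $Z=\grad\Lc(U,\xi)-\grad\Lc(U)$ satisfies $\Ex Z=0$ and $\Ex\fro Z^2\le\sigma^2$.
\end{assum}

The function $h$ of \eqref{eq:def} satisfies
\begin{equation}\label{eq:sandwich}
0\le h(X)\le2\nuc X\le h(X)+r\lambda .
\end{equation}
For the second inequality take $N=0$. For the third, use the triangle inequality and $2\nuc N\le2\sqrt r\fro N\le\fro N^2/\lambda+r\lambda$.

\begin{lemma}[Potential Descent]\label{lem:step}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, for all $\eta,\lambda>0$, $\beta\in[0,1)$ and $t\ge1$,
\[
\Ex_t\Phi_{t+1}\le\Phi_t-\eta\fro{g_t}+\eta\Bigl(\frac{2L\eta}{\alpha}+r\lambda+\frac{\alpha\sigma^2}{\lambda}\Bigr).
\]
\end{lemma}

\begin{proof}
Condition on $\xi_1,\dots,\xi_t$. This fixes $E_t$, $U_t$ and $U_{t+1}$, so only $Z_{t+1}$ is random.

The matrix $D=-g_t/\fro{g_t}$ (or $D=0$ if $g_t=0$) is feasible in \eqref{eq:alg}, so $\ip{M_t}{O_t-D}\le0$. Hence
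\[
\ip{g_t}{O_t}+\fro{g_t}=\ip{g_t}{O_t-D}\le\ip{E_t}{D-O_t}\le2\nuc{E_t},
\]
and Assumption~\ref{as:smooth} together with \eqref{eq:sandwich} gives
\begin{equation}\label{eq:loss}
\Lc(U_{t+1})\le\Lc(U_t)-\eta\fro{g_t}+\eta\,h(E_t)+\eta r\lambda+\tfrac12L\eta^2 .
\end{equation}

Next fix any matrix $N$ and insert $\beta N+\alpha Z_{t+1}$ into the infimum defining $h(E_{t+1})$. By \eqref{eq:rec},
\begin{align*}
\Ex_t\,h(E_{t+1})
&\le2\beta\nuc{E_t-N+g_t-g_{t+1}}+\frac{\Ex_t\fro{\beta N+\alpha Z_{t+1}}^2}{\lambda}\\
&\le2\beta\nuc{E_t-N}+2\beta L\eta+\frac{\beta^2\fro N^2+\alpha^2\sigma^2}{\lambda},
\end{align*}
where the second step uses Assumptions~\ref{as:smooth} and~\ref{as:noise}. Bounding $\beta^2\le\beta$ and taking the infimum over $N$ yields
\begin{equation}\label{eq:error}
\Ex_t\,h(E_{t+1})\le\beta\,h(E_t)+2\beta L\eta+\frac{\alpha^2\sigma^2}{\lambda}.
\end{equation}
Add $\eta/\alpha$ times \eqref{eq:error} to \eqref{eq:loss}. The claim follows because $1+\frac\beta\alpha=\frac1\alpha$ and $\frac12+\frac{2\beta}\alpha\le\frac2\alpha$.
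\end{proof}

It remains to telescope and insert the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a\coloneqq\sqrt{\Delta L/T}$ and $s\coloneqq\sqrt r\sigma$. Choose $\lambda=\sigma\sqrt{\alpha/r}$, so that $r\lambda=\alpha\sigma^2/\lambda=s\sqrt\alpha$. By \eqref{eq:sandwich} we have $\Ex\,h(E_1)\le2\,\Ex\nuc{Z_1}\le2s$ and $\Phi_t\ge\inf_\Mc\Lc$ for all $t$. Taking expectations in Lemma~\ref{lem:step}, summing over $t$ and using Assumption~\ref{as:lb}, we obtain
\begin{equation}\label{eq:general}
\frac1T\sum_{t=1}^T\Ex\fro{g_t}\le\frac{\Delta}{\eta T}+\frac{2L\eta}{\alpha}+2s\sqrt\alpha+\frac{2s}{\alpha T}.
\end{equation}
For the chosen $\eta$, the first two terms sum to $3a/\sqrt\alpha$. Since $\alpha=\min\{1,\max\{T^{-2/3},a/s\}\}$, we have $\alpha\ge\min\{1,a/s\}$ and $T^{-2/3}\le\alpha\le\max\{T^{-2/3},a/s\}$. The right-hand side of \eqref{eq:general} is therefore at most
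\[
3\bigl(a+\sqrt{as}\bigr)+2\bigl(sT^{-1/3}+\sqrt{as}\bigr)+2sT^{-1/3}
=3a+5\sqrt{as}+4sT^{-1/3}. \qedhere
\]
\end{proof}

\begin{remark}[Dual norm]\label{rem:dual}
In Lemma~\ref{lem:step} one may instead let $D$ minimize $\ip{g_t}{\cdot}$ over the feasible set of \eqref{eq:alg}. The same lines then prove the theorem with $\fro{g_t}$ replaced by the dual norm $\max\{\ip{g_t}{V}:V\in\Tan{U_t},\ \op V\le1\}$.
\end{remark}

\begin{remark}[Degenerate parameters]
The parameter formulas presuppose $L,\sigma>0$, and we took $\Delta>0$ so that $\eta>0$. If $\Delta=0$, the iterates stay at a minimizer and the claim is trivial. If $\sigma=0$, read the formula as $\beta=0$ and let $\lambda\downarrow0$ after summing, which again gives \eqref{eq:general}.
\end{remark}

\end{document}
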